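# CLASS-WISE LOCALIZATION: A PAC-BAYES PHASE TRANSITION IN THE NUMBER OF CLASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Localized meta-learning replaces a global prior with a prior predicted from the task. Its prior predictor, however, processes one class at a time, so the weights proposed for a class ignore the classes it must be told apart from. We determine how far any such predictor can reduce the PAC-Bayes task complexity. Let $K$-way tasks be drawn from $N$ classes, let every task be linearly separable with margin $\gamma$, and put $\Lambda=\gamma^{-2}\log(1/\epsilon)$ for a small target error $\epsilon$. When $1\ll\log N\ll\Lambda$, the worst-case complexity is $(K+o(1))\log N$ for global priors and $(K-1+o(1))\log N$ for class-wise priors. With spherical Gaussians it is $\Theta(\Lambda)$, the same order as with no meta-learning. Once $\log N$ exceeds a constant multiple of $\Lambda$, the class-wise complexity is exactly zero in every environment, while the worst-case global complexity stays $\Theta(\Lambda)$. Zero is attained by a predictor that outputs the residual of a coding over unlabeled anchor points.

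## 1 INTRODUCTION

PAC-Bayes meta-learning transfers knowledge between tasks through a prior (Pentina & Lampert, 2014; Amit & Meir, 2018). The price of adapting to a new task is the divergence from its posterior to that prior, called the *task complexity*. Localized Meta-Learning (LML; Anonymous) aims to lower this price by predicting a prior for each task. Its motivating example contrasts motorcycle versus bicycle with motorcycle versus car, two tasks that call for different discriminative patterns.

The predictor built in LML is *class-wise*: the prior mean for a class is computed from that class alone. The motorcycle therefore receives the same weights against the bicycle and against the car. This raises a question that the LML bound leaves open. **How much task complexity can a prior predictor remove if it never sees the rival classes?**

We answer it for linear classifiers on fixed features, assuming only that each task is separable with a margin. The answer depends on the number $N$ of classes in the environment and is not monotone in $N$.

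| Prior | $1\ll\log N\ll\Lambda$ | $\log N\gg\Lambda$ |
|---|---|---|
| Global | $(K+o(1))\log N$ | $\Theta(\Lambda)$ |
| Class-wise, any shape | $(K-1+o(1))\log N$ | $0$ |
| Class-wise, spherical Gaussian (as in LML) | $\Theta(\Lambda)$ | $0$ |
| Dependent on the whole task | $0$ | $0$ |

Table 1: Worst-case task complexity of the best prior of each kind, for fixed $K$ and $\gamma,\epsilon\to0$.

With few classes, localizing all $K$ classes separately can save only the $\log N$ nats needed to name one of them. With many classes, seeing the rivals is unnecessary.

To our knowledge, earlier results that quantify the benefit of such predictors either let them see the whole task (Denevi et al., 2020) or require the classes to cluster around their means (Galanti et al., 2023). Related work is discussed in Appendix A.

Our contributions are: (1) lower bounds for all class-wise predictors, with the exact leading constant $K-1$; (2) a residual-based predictor that needs no adaptation when classes are numerous, using a number of anchors independent of $N$ and of the dimension; (3) the location $\log N\asymp\Lambda$ of the transition, together with the rate $N^{-\Theta(\gamma^2)}$ for the best class-wise error without adaptation.

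## 2 PRELIMINARIES

### 2.1 Task Environments

Features lie in the unit ball of $\mathbb R^d$. A *head* $\mathbf w\in\mathbb R^{d+1}$ gives the score $\mathbf w(\mathbf x)=\langle\mathbf w,(\mathbf x,1)\rangle$, and its first $d$ coordinates are its *slope*. A classifier is a tuple of $K$ heads. Throughout, $K\ge2$, $N\ge2K$, $\gamma\in(0,1]$ and $\epsilon\in(0,1)$.

Classes are distributions $D_1,\dots,D_N$. A task $t=(a_1,\dots,a_K)$ is a uniformly random tuple of distinct classes, and $T$ denotes its underlying set. The error of a classifier $\mathbf w=(\mathbf w[1],\dots,\mathbf w[K])$ is

$$er_t(\mathbf w)=\frac1K\sum_{k=1}^K\mathbb P_{\mathbf x\sim D_{a_k}}\Big\{\mathbf w[k](\mathbf x)\le\max_{j\ne k}\mathbf w[j](\mathbf x)\Big\}.$$

For a distribution $Q$ over classifiers, $er_t(Q)=\mathbb E_{\mathbf w\sim Q}\,er_t(\mathbf w)$.

**Definition 1. (Environment.)** *The classes form an $(N,\gamma)$-environment if every $K$-set $T$ has heads $(\mathbf w^T_a)_{a\in T}$ of norm at most $1$ such that $\mathbf w^T_a(\mathbf x)-\mathbf w^T_b(\mathbf x)\ge\gamma$ for all distinct $a,b\in T$ and all $\mathbf x\in\operatorname{supp}D_a$.*

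Let $H_a$ be the convex hull of $\operatorname{supp}D_a$. The function $\mathbf w^T_a-\mathbf w^T_b$ is $2$-Lipschitz, at least $\gamma$ on $H_a$, and at most $-\gamma$ on $H_b$. Hence

$$\operatorname{dist}(H_a,H_b)\ge\gamma\qquad(a\ne b).\tag{1}$$

### 2.2 Class-Wise Priors and Task Complexity

LML uses Local Coordinate Coding (LCC; Yu et al., 2009) with anchor points $C$, coding weights $\lambda_{\mathbf u}$ and an embedding $\phi_{\mathbf v}$. From a sample $S_a$ of class $a$, it centers a spherical Gaussian prior at

$$\bar\Phi_{\mathbf v}(S_a)=\frac1{|S_a|}\sum_{\mathbf x\in S_a}\sum_{\mathbf u\in C}\lambda_{\mathbf u}(\mathbf x)\,\phi_{\mathbf v}(\mathbf u).\tag{2}$$

We retain only the property that each head is computed from one class.

**Definition 2. (Prior schemes.)** *A table $W=(\mathbf w_{k,a})$ has one head for each position $k$ and class $a$. On task $t$ it gives the classifier $W_t=(\mathbf w_{1,a_1},\dots,\mathbf w_{K,a_K})$. A family of priors $(P_t)$ is*

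- *global if $P_t$ does not depend on $t$;*
- *class-wise if $P_t$ is the law of $W_t$ for a random table $W$ independent of $t$;*
- *Gaussian class-wise if, in addition, the heads of $W$ are independent Gaussians with arbitrary means and a common covariance $\sigma^2I$, where $\sigma>0$.*

For fixed $\mathbf v$ and fixed class samples, (2) gives a Gaussian class-wise scheme. Conversely, (2) can produce any prescribed mean for each class. To do so, take a $\gamma/3$-net of every support as anchors, code each point by its nearest anchor, and make $\phi_{\mathbf v}$ constant on the anchors of each class. Our class-wise constructions do not use the position $k$, but our lower bounds allow it.

**Definition 3. (Task complexity.)** *The task complexity of a scheme at error $\epsilon$ is*

$$\inf_{(Q_t)}\big\{\mathbb E_t\,KL(Q_t\|P_t)\;:\;\mathbb E_t\,er_t(Q_t)\le\epsilon\big\}.$$

*Take its infimum over each family in Definition 2, and then the supremum over $(N,\gamma)$-environments of any dimension. The resulting values are $TC_{\rm glob}$, $TC_{\rm cw}$ and $TC_{\rm Gauss}$.*

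This divergence is the quantity that PAC-Bayes bounds divide by the sample size (Catoni, 2007). For the Gaussian posteriors of LML it equals $\|\mathbf w^Q-\mathbf w^P\|^2/(2\sigma^2)$.

### 2.3 Baseline Bounds

**Theorem 1.** *We have $TC_{\rm glob}\le K\log N$ and $TC_{\rm cw}\le(K-1)\log N$. All three complexities are at most $4K\gamma^{-2}\log(K/\epsilon)$, a bound met by the uninformed prior $\mathcal N(0,I)$.*

See Appendix C.1 for the proof. The last bound is the usual Gaussian margin argument (Langford & Shawe-Taylor, 2002).

## 3 PAC-BAYES CLASS-WISE LOCALIZATION

### 3.1 Motivation and Overall Framework

Suppose class $a$ always receives slope $\boldsymbol\theta_a$. The direction that separates $a$ from $b$ is then $\boldsymbol\theta_a-\boldsymbol\theta_b$, and these directions sum to zero around every cycle of classes. If different tasks require linearly independent directions, no table solves a short cycle of tasks. Graphs without short cycles are sparse, so a table solves only about $N$ of the $\binom NK$ sets of classes. This is the source of the constant $K-1$.

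A margin limits how many classes can be arranged in this way. The convex hull of a set of anchors has a cover whose size does not depend on the dimension. By (1), only boundedly many classes can come near that hull. Every other class is separated from all the anchors at once, and therefore from most points of a random rival.

### 3.2 Residual-Based Prior Predictor

LCC tries to make the difference between a point and its reconstruction small. We use that difference as the prediction. For nonempty compact sets $A,B$ in the unit ball, let $(\mathbf p,\mathbf q)$ be a closest pair in $\operatorname{conv}A\times\operatorname{conv}B$. Put $\mathbf r=\mathbf p-\mathbf q$ and define the head

$$h_{A,B}(\mathbf x)=\Big\langle\mathbf r,\;\mathbf x-\frac{\mathbf p+\mathbf q}2\Big\rangle.\tag{3}$$

It does not depend on which closest pair is chosen, and $h_{B,A}=-h_{A,B}$. The *residual-based prior predictor* gives class $a$ the prior $\mathcal N(h_{S_a,C},\sigma^2I)$. Like (2), it is class-wise, permutation invariant, and defined for unseen classes.

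**Lemma 1. (Stability of the residual.)** *Let $B=(\mathbf x_1,\dots,\mathbf x_n)$ with $n\ge2$, and let $B_{-j}$ omit the $j$-th point. If $\Delta=\operatorname{dist}(\operatorname{conv}A,\operatorname{conv}B)>0$, then at most $20/\Delta^2$ indices $j$ satisfy $h_{A,B_{-j}}(\mathbf x_j)>-\Delta^2/4$.*

See Appendix C.2 for the proof. Lemma 1 is useful when the residual is long. The next lemma shows that few classes have a short residual. Say that class $a$ is *near* $B$ if $\operatorname{dist}(H_a,\operatorname{conv}B)<\gamma/4$, and put $J=\lceil16/\gamma^2\rceil$.

**Lemma 2.** *At most $\binom{n+J-1}{J}$ classes are near any given list of $n$ points in the unit ball.*

See Appendix C.3 for the proof.

### 3.3 Upper and Lower Bounds on Task Complexity

Let $\bar D=\frac1N\sum_aD_a$ be the law of an unlabeled point from a random task.

**Theorem 2.** *In any $(N,\gamma)$-environment, independently draw anchors $C\sim\bar D^M$ and samples $S_a\sim D_a^m$, where $M,m\ge1$. The residual-based priors satisfy*

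$$\mathbb E_{C,S,t}\,er_t(P_t)\le\frac{320}{\gamma^2}\Big(\frac1{m+1}+\frac K{M+1}\Big)+\frac{K+1}N\binom{M+J}J+Ke^{-(\gamma^2/(128\sigma))^2}.\tag{4}$$

*Consequently,*

$$\log N\ge18\gamma^{-2}\log(166K/\epsilon)\quad\Longrightarrow\quad TC_{\rm cw}=TC_{\rm Gauss}=0.\tag{5}$$

See Appendix C.4 for the proof. Bound (4) shows a trade-off in the number of anchors. More anchors represent the rivals better, but their hull comes near more classes. The next theorem shows that the number of classes in (5) is necessary up to the constant in the exponent, and that Theorem 1 is tight below that scale.

**Theorem 3.** *Fix $K$ and $\delta\in(0,1)$. There are $c,c_0>0$, depending only on $K$ and $\delta$, such that the following holds for all $\gamma,\epsilon\le c_0$, with $\Lambda=\gamma^{-2}\log(1/\epsilon)$.*

*(a) If $\log N\le c\Lambda$, then a single environment witnesses all three bounds*

$$\begin{aligned}TC_{\rm glob}&\ge(K-\delta)\log N-3K\log K,\\ TC_{\rm cw}&\ge(K-1-\delta)\log N-3K\log K,\\ TC_{\rm Gauss}&\ge c_0\Lambda.\end{aligned}$$

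*(b) If $\log N\ge c\Lambda$, then $TC_{\rm glob}\ge c_0\Lambda$.*

*These bounds still hold if the scheme and the posteriors depend on a random variable independent of $t$, with both error and divergence averaged over it.*

See Appendices C.5–C.7 for the proof. The random variable may contain a draw of $\mathbf v$ from a hyperposterior and a sample from every class. Part (a) therefore applies to the LCC predictor with any anchors, any number of training tasks and any base learner. Theorems 1–3 together give Table 1.

We can also ask how well a table does with no adaptation. Let $\mathcal E(N,\gamma)$ be the supremum of $\inf_W\mathbb E_t\,er_t(W_t)$ over $(N,\gamma)$-environments.

**Corollary 1.** *There are $c_1,c_2>0$, depending only on $K$, such that for all $N\ge 2K$ and $\gamma\le c_1$,*

$$c_1N^{-c_2\gamma^2}\le\mathcal E(N,\gamma)\le166K\,N^{-\gamma^2/18}.$$

See Appendix C.8 for the proof.

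### 3.4 Class-Wise Meta-Learning Algorithm

Meta-training stores one unlabeled point from each of $M$ independent tasks. For a new class, the algorithm solves the convex quadratic program

$$\min_{\boldsymbol\alpha,\boldsymbol\lambda}\Big\|\sum_{\mathbf x\in S_a}\alpha_{\mathbf x}\mathbf x-\sum_{\mathbf u\in C}\lambda_{\mathbf u}\mathbf u\Big\|^2\tag{6}$$

over two probability vectors and returns (3). Under the hypothesis of (5), expected error $\epsilon$ is reached with $M=O(K/(\gamma^2\epsilon))$ anchors and $m=O(1/(\gamma^2\epsilon))$ samples per class. Neither number grows with $N$, so for large $N$ almost every test class is unseen during meta-training. Pseudo code is given in Appendix D.

## 4 DISCUSSION

This work is theoretical, and we report no experiments. The results concern affine heads on fixed features, whereas LML also trains a feature extractor. The lower bounds are worst-case statements about the divergence term, so they are consistent with empirical gains on particular datasets. Zero task complexity means that no adaptation to the rivals is needed. Samples from each new class are still required, as (4) shows.

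For fixed $K$, the transition in $\log N$ is located only up to a constant factor, and the constants in Theorem 3 are far from practical. Adding classes also does not make a given task easier. The collapse occurs because a margin shared by many classes is a strong geometric constraint.

## 5 CONCLUSION

Predicting priors one class at a time has two worst-case regimes. Below the scale $\log N\asymp\gamma^{-2}\log(1/\epsilon)$, it saves a $1/K$ fraction of the global task complexity, and its Gaussian form improves on an uninformed prior by at most a constant factor. Above that scale it removes the task complexity entirely. It remains open whether the transition occurs at a sharp constant, and what happens when tasks are only approximately separable.

## REFERENCES

K. Adiprasito, I. Bárány, N. H. Mustafa, and T. Terpai. Theorems of Carathéodory, Helly, and Tverberg without dimension. *Discrete & Computational Geometry*, 2020.

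R. Amit and R. Meir. Meta-learning by adjusting priors based on extended PAC-Bayes theory. *ICML*, 2018.

Anonymous. Localized meta-learning: A PAC-Bayes analysis for meta-learning beyond global prior. Manuscript under double-blind review.

K. P. Bennett and E. J. Bredensteiner. Duality and geometry in SVM classifiers. *ICML*, 2000.

O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.

A. Daniely, S. Sabato, and S. Shalev-Shwartz. Multiclass learning approaches: A theoretical comparison with implications. *NeurIPS*, 2012.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces I*, 2001.

G. Denevi, M. Pontil, and C. Ciliberto. The advantage of conditional meta-learning for biased regularization and fine-tuning. *NeurIPS*, 2020.

T. Galanti, A. György, and M. Hutter. Generalization bounds for few-shot transfer learning with pretrained classifiers. arXiv:2212.12532, 2023.

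J. Langford and J. Shawe-Taylor. PAC-Bayes & margins. *NeurIPS*, 2002.

R. Livni and S. Moran. A limitation of the PAC-Bayes framework. *NeurIPS*, 2020.

T. Malisiewicz, A. Gupta, and A. A. Efros. Ensemble of exemplar-SVMs for object detection and beyond. *ICCV*, 2011.

A. Pentina and C. Lampert. A PAC-Bayesian bound for lifelong learning. *ICML*, 2014.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

V. Vapnik and O. Chapelle. Bounds on error expectation for support vector machines. *Neural Computation*, 2000.

R. Wang, M. Pontil, and C. Ciliberto. The role of global labels in few-shot classification and how to infer them. *NeurIPS*, 2021.

L. Wolf, T. Hassner, and Y. Taigman. The one-shot similarity kernel. *ICCV*, 2009.

H.-J. Ye, H. Hu, D.-C. Zhan, and F. Sha. Few-shot learning via embedding adaptation with set-to-set functions. *CVPR*, 2020.

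K. Yu, T. Zhang, and Y. Gong. Nonlinear learning using local coordinate coding. *NeurIPS*, 2009.

---

# Supplementary Materials

Appendix A discusses earlier work. Appendix B collects standard facts. Appendices C.1–C.4 prove the upper bounds, and Appendices C.5–C.8 prove the lower bounds. Appendix D gives pseudo code.

## A RELATED WORK

**Conditional Meta-Learning.** LML bounds the risk in terms of the distance between posterior means and predicted prior means, without determining how small that distance can be. Denevi et al. (2020) quantify the gain from conditioning on side information about the whole task. Ye et al. (2020) show empirically that adapting class representations to their rivals helps. Galanti et al. (2023) bound the error of the nearest-mean rule, which is class-wise, under conditions on clustering around class means. Theorem 2 needs only (1). Livni & Moran (2020) prove lower bounds on the PAC-Bayes divergence for a fixed prior, whereas our priors know the environment and vary with the classes.

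**Multiclass Linear Classification.** Daniely et al. (2012) show that all-pairs classifiers are strictly more expressive than one head per class. Corollary 1 quantifies this gap for $K$-way tasks with a margin and shows that it closes as $N$ grows. Wang et al. (2021) show that a good classifier for all classes yields good classifiers for tasks. Corollary 1 goes in the other direction, from separable tasks to one table with small $K$-way error.

**Techniques.** Training against fixed negative examples appears in Wolf et al. (2009) and Malisiewicz et al. (2011). Head (3) is the convex-hull form of the hard-margin SVM (Bennett & Bredensteiner, 2000), and Lemma 1 is a margin version of its classical leave-one-out bound (Vapnik & Chapelle, 2000). Lemma 2 uses Maurey's sampling argument (Pisier, 1981) and is close to the dimension-free weak nets of Adiprasito et al. (2020). The edge count in Lemma 5 is the classical Moore argument.

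## B NOTATIONS AND STANDARD FACTS

Logarithms are natural, $[N]=\{1,\dots,N\}$, and $\mathbf g$ denotes a standard Gaussian vector.

**(F1)** For $\mathbf g\in\mathbb R^n$ and $y\ge0$, $\mathbb P\{\|\mathbf g\|>\sqrt n+y\}\le e^{-y^2/2}$. For $s\le d$, all $s$ singular values of a standard Gaussian $s\times d$ matrix lie within $\sqrt s+y$ of $\sqrt d$, except with probability $2e^{-y^2/2}$ (Davidson & Szarek, 2001).

**(F2)** For every $\boldsymbol\mu\in\mathbb R^n$, $\mathbb P\{\|\boldsymbol\mu+\mathbf g\|\le y\sqrt n\}\le(2y)^n$. Indeed, the density is at most $(2\pi)^{-n/2}$ and the ball has volume at most $(2\pi e)^{n/2}y^n$.

**(F3)** If $\boldsymbol\xi$ is uniform on the unit sphere of $\mathbb R^s$ and $0<\tau\le1/2$, then $\mathbb P\{\xi_1\ge\tau\}\ge e^{-4s\tau^2}/6$. To see this, write $\boldsymbol\xi=\mathbf g/\|\mathbf g\|$. It suffices that $\sum_{i>1}g_i^2\le2s$ and $g_1\ge y:=2\tau\sqrt s$. These events are independent. The first has probability at least $1/2$. The second has probability at least $(2\pi)^{-1/2}\int_0^\infty e^{-y^2-u^2}du=e^{-y^2}/(2\sqrt2)$.

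**(F4)** For any event $E$, data processing gives $KL(Q\|P)\ge Q(E)\log(1/P(E))-\log2$.

## C THEORETICAL RESULTS

### C.1 Proof of Theorem 1

Let $\mathbf w^*_t=(\mathbf w^T_{a_1},\dots,\mathbf w^T_{a_K})$, which has zero error on $t$. The uniform prior on these classifiers gives each of them mass at least $N^{-K}$. Point-mass posteriors then prove the first bound.

For the second, choose $\lfloor N/K\rfloor$ disjoint $K$-sets uniformly at random. Give each class $a$ in a chosen set $T$ the head $\mathbf w_a^T$ in every position, and give leftover classes the zero head. Then

$$P_t(\{\mathbf w_t^*\})\ge\frac{\lfloor N/K\rfloor}{\binom NK}\ge\frac{N-K+1}{K\binom NK}=\binom N{K-1}^{-1}\ge N^{-(K-1)}.$$

Finally, $\mathcal N(0,I)$ belongs to all three families. The posterior $\mathcal N(R\mathbf w_t^*,I)$ has divergence at most $KR^2/2$ from it. The correct score minus any rival score is Gaussian, with mean at least $R\gamma$ and variance at most $4$. The error is thus at most $Ke^{-R^2\gamma^2/8}$. Take $R^2=8\gamma^{-2}\log(K/\epsilon)$. ∎

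### C.2 Proof of Lemma 1

Optimality of $(\mathbf p,\mathbf q)$ means that $\mathbf p$ minimizes $\langle\mathbf r,\cdot\rangle$ on $\operatorname{conv}A$ and $\mathbf q$ maximizes it on $\operatorname{conv}B$. Since $\mathbf r$ is the unique shortest vector of $\operatorname{conv}A-\operatorname{conv}B$, this also shows that (3) is well defined. Moreover,

$$\langle\mathbf r,\mathbf v\rangle\ge\Delta^2\quad\text{for all }\mathbf v\in\operatorname{conv}A-\operatorname{conv}B.\tag{7}$$

Write $\mathbf q=\sum_i\lambda_i\mathbf x_i$ as a convex combination. At most $20/\Delta^2$ weights exceed $\Delta^2/20$. Fix any other index $j$, and note that $\lambda_j\le\Delta^2/20\le1/5$. Let $\mathbf p_j,\mathbf q_j,\mathbf r_j$ be the closest pair and residual for $(A,B_{-j})$.

The point $\mathbf q'=(\mathbf q-\lambda_j\mathbf x_j)/(1-\lambda_j)$ lies in $\operatorname{conv}B_{-j}$. The vector $\mathbf q-\mathbf q'=\lambda_j(\mathbf x_j-\mathbf q')$ has norm at most $2\lambda_j$. It is orthogonal to $\mathbf r$, because every $\mathbf x_i$ of positive weight maximizes $\langle\mathbf r,\cdot\rangle$ on $B$. Hence

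$$\|\mathbf r_j\|^2\le\|\mathbf p-\mathbf q'\|^2\le\Delta^2+4\lambda_j^2.$$

Applying (7) to $\mathbf r_j$ gives $\|\mathbf r_j-\mathbf r\|^2\le\|\mathbf r_j\|^2-\Delta^2\le4\lambda_j^2$. Applying (7) to $\mathbf p_j-\mathbf x_j$, which has norm at most $2$, now gives

$$h_{A,B_{-j}}(\mathbf x_j)=\tfrac12\|\mathbf r_j\|^2-\langle\mathbf r_j,\mathbf p_j-\mathbf x_j\rangle\le-\tfrac12\Delta^2+2\lambda_j^2+4\lambda_j\le-\tfrac14\Delta^2.\qquad∎$$

### C.3 Proof of Lemma 2

Let $\mathbf q$ be a convex combination of the $n$ points. The average of $J$ independent draws from that combination has expected squared distance at most $1/J$ from $\mathbf q$. So some average of $J$ of the points, with repetition, is within $\gamma/4$ of $\mathbf q$. There are at most $\binom{n+J-1}J$ such averages. The hull of each near class is at distance less than $\gamma/2$ from one of them. By (1), two classes cannot share an average. ∎

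### C.4 Proof of Theorem 2

Let $\mathbf x$ be the test point and $a$ its class, and put $\zeta=\gamma^2/64$. The prediction is correct unless one of the following three events occurs.

**Own score too low:** $h_{S_a,C}(\mathbf x)<\zeta$. The class $a$ is uniform and independent of $C$. By Lemma 2, it is near $C$ with probability at most $\binom{M+J}J/N$. Condition on a pair $(a,C)$ for which it is not near. Then $(S_a,\mathbf x)$ consists of $m+1$ i.i.d. points whose hull is at distance at least $\gamma/4$ from $\operatorname{conv}C$. Apply Lemma 1 with $A=C$. By exchangeability and $h_{S_a,C}=-h_{C,S_a}$, the event has conditional probability at most $320/(\gamma^2(m+1))$.

**A rival's score too high:** $h_{S_b,C}(\mathbf x)>-\zeta$ for some rival $b$. For each rival, $(a,b)$ is uniform over distinct pairs. Its law is at most $N/(N-1)$ times that of two independent uniform classes. Under the latter law, $(C,\mathbf x)$ consists of $M+1$ i.i.d. points from $\bar D$, independent of $(b,S_b)$.

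Class $b$ is near $(C,\mathbf x)$ with probability at most $\binom{M+J}J/N$, and nearness is symmetric in the $M+1$ points. By Lemma 1 with $A=S_b$ and exchangeability, the probability that $b$ is not near and its score is too high is at most $320/(\gamma^2(M+1))$. Summing over rivals multiplies these two terms by $(K-1)N/(N-1)\le K$.

**Large noise:** the Gaussian noise lowers the correct score, or raises a rival's score, by at least $\zeta$. Each score has noise variance at most $2\sigma^2$, so this has probability at most $Ke^{-\zeta^2/(4\sigma^2)}$.

Adding the three bounds proves (4).

For (5), take $m=\lfloor60J/\epsilon\rfloor$, $M=\lfloor60KJ/\epsilon\rfloor$ and $\sigma=\gamma^2/(128\sqrt{\log(4K/\epsilon)})$. Since $320/\gamma^2\le20J$, the first term of (4) is at most $2\epsilon/3$. The last term is $\epsilon/4$. Also

$$\binom{M+J}J\le\big(e(1+60K/\epsilon)\big)^J\le(166K/\epsilon)^J.$$

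As $J+1\le18/\gamma^2$, the hypothesis gives $N\ge(166K/\epsilon)^{J+1}$, so the middle term is at most $\epsilon/100$. Some realization of $(C,S_1,\dots,S_N)$ therefore gives a Gaussian class-wise scheme with error at most $\epsilon$. Take $Q_t=P_t$. ∎

### C.5 The Hard Environment

Fix an even integer $L\ge2K$. Let $s\ge100L\log N$ be a multiple of $2L$, and put $d=Ks+s/(2L)$, so that $2s\le d\le(K+1)s$. Each class will spread over $s$ dimensions. Any $K$ classes then leave a small subspace free, and a classifier must use it.

Given matrices $G_a\in\mathbb R^{s\times d}$ and a $K$-set $T$, let $\Pi_T$ be the orthogonal projection onto $\bigcap_{a\in T}\ker G_a$. Define the symmetric cone

$$V_T(\eta)=\{\mathbf u\ne0:\ \|G_a\mathbf u\|\le\eta\|\mathbf u\|\text{ for all }a\in T\}.$$

**Lemma 3.** *There are $\beta,\eta_0\in(0,1]$, depending only on $K$ and $L$, such that for all $N$ and $s$ as above one can choose matrices $G_a$ and vectors $\mathbf z_a\in\mathbb R^d$, for $a\in[N]$, with the following properties.*

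- *(G1) All $s$ singular values of $G_a$ lie in $[1/10,3]$, and $\|\mathbf z_a\|\le2$.*
- *(G2) $\|\Pi_T(\mathbf z_a-\mathbf z_b)\|\ge\beta$ for all $T$ and distinct $a,b\in T$.*
- *(G3) If $T_1,\dots,T_\ell$ are distinct, $\ell\le L$, and $\mathbf u_i\in V_{T_i}(\eta_0)$, then $\mathbf u_1,\dots,\mathbf u_\ell$ are linearly independent.*
- *(G4) For every unit $\mathbf u$ and $y>0$, at most $d+55Ne^{-y^2/8}$ classes satisfy $\sqrt d\,\langle\mathbf u,\mathbf z_a\rangle\ge y$.*

*Proof.* Draw all entries independently from $\mathcal N(0,1/d)$. Note that $N\le e^s$.

**Property (G1).** Apply (F1) with $y=0.19\sqrt d$. Since $s\le d/2$, the failure probability is at most $3Ne^{-0.018d}<0.01$.

**Property (G2).** Condition on the matrices. The range of $\Pi_T$ contains a subspace of dimension $n=s/(2L)$. The projection of $\mathbf z_a-\mathbf z_b$ onto it is distributed as $\sqrt{2/d}\,\mathbf g$, and $d/2\le L(K+1)n$. Set

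$$\beta=\frac{e^{-2L(K+1)}}{2\sqrt{L(K+1)}}.$$

By (F2), a given triple $(T,a,b)$ fails with probability at most $e^{-(K+1)s}$. There are at most $N^K$ triples, so the total is at most $e^{-s}$.

**Property (G3).** Set $\kappa_1=1$. For $2\le\ell\le L$, set

$$R_\ell=28L\sqrt{K+1}/\kappa_{\ell-1},\qquad\kappa_\ell=e^{-4}(3eR_\ell)^{-4KL}.$$

Let $I_\ell$ be the following statement: for any family of at most $\ell$ distinct sets $T_i$, any unit vectors $\mathbf u_i\in V_{T_i}(\kappa_\ell)$ and any reals $y_i$,

$$\Big\|\sum_iy_i\mathbf u_i\Big\|\ge\kappa_\ell\max_i|y_i|.$$

Statement $I_1$ is trivial, and $I_L$ gives (G3) with $\eta_0=\kappa_L$. We bound the probability that (G1) and $I_{\ell-1}$ hold while $I_\ell$ fails. Write $\kappa=\kappa_{\ell-1}$, $\eta=\kappa_\ell$ and $R=R_\ell$. Then $\eta\le\kappa/(4L^2)$ and $R\eta\le1$.

On this event, a violating family has exactly $\ell$ members. After dividing by the coefficient of largest magnitude and reordering,

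$$\Big\|\mathbf u_\ell-\sum_{i<\ell}y_i\mathbf u_i\Big\|<\eta,\qquad|y_i|\le1.$$

Fix $\eta$-nets of the unit sphere and of $[-1,1]$, of sizes at most $(3/\eta)^d$ and $3/\eta$. For $i<\ell$, round $\mathbf u_i$ to a net point $\mathbf v_i$ and $y_i$ to a net point $y_i'$. Put $\mathbf v_\ell=\sum_{i<\ell}y'_i\mathbf v_i$. Then $\|\mathbf v_i-\mathbf u_i\|\le2L\eta$ for all $i\le\ell$, which has two consequences.

(i) By (G1), $\|G_a\mathbf v_i\|\le7L\eta$ whenever $a\in T_i$.

(ii) In any subfamily of at most $\ell-1$ of the $\mathbf v_i$, each vector is at distance at least $\kappa/2$ from the span of the others. This follows from $I_{\ell-1}$ and $\kappa-2L^2\eta\ge\kappa/2$.

Now fix the sets $T_i$ and a tuple $(\mathbf v_i)$ that is built from the nets and satisfies (ii). These choices do not involve the matrices. We bound the probability of (i).

If class $a$ lies in $n_a$ of the sets, reveal $\min\{n_a,\ell-1\}$ of the corresponding vectors $G_a\mathbf v_i$ one at a time. By (ii), each is conditionally Gaussian with covariance $h^2I_s/d$ for some $h\ge\kappa/2$. By (F2), it satisfies (i) with conditional probability at most $(R\eta)^s$. The matrices are independent, and the total number of revealed vectors is

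$$\sum_a\min\{n_a,\ell-1\}=K\ell-\Big|\bigcap_iT_i\Big|\ge K(\ell-1)+1=:j_0,$$

because distinct $K$-sets share at most $K-1$ classes. Thus (i) has probability at most $(R\eta)^{j_0s}$.

There are at most $e^{KLs}$ choices of the sets and $(3/\eta)^{(\ell-1)(d+1)}$ choices of the tuple. Moreover,

$$(\ell-1)(d+1)\le K(\ell-1)s+s/2+L\le(j_0-\tfrac14)s.$$

Since $j_0\le KL$, the union bound is at most $\big((3eR)^{KL}\eta^{1/4}\big)^s=e^{-s}$. Summing over $\ell$, the probability that (G1) holds and (G3) fails is at most $Le^{-s}$.

**Property (G4).** For a set $A$ of $j\ge1$ classes, $\sqrt{d/j}\sum_{a\in A}\mathbf z_a$ is standard Gaussian. By (F1), its norm exceeds $\sqrt d+\sqrt{2j\log(e^4N/j)}$ with probability at most $(e^4N/j)^{-j}$. As $\binom Nj\le(eN/j)^j$, this happens for some $A$ with probability at most $\sum_{j\ge1}e^{-3j}<0.06$.

Otherwise, let $A$ be the set counted in (G4) and suppose that $j\ge d$. Taking the inner product with $\mathbf u$ gives $y\le1+\sqrt{2\log(e^4N/j)}$. For $y\ge2$ this implies $j\le55Ne^{-y^2/8}$. For $y<2$ the claim is trivial.

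The four failure probabilities sum to less than one. ∎

**The environment.** Put $\nu=6\gamma/\beta^2$ and assume $\nu\le1/4$. Let $D_a$ be the law of

$$\mathbf x=\nu\mathbf z_a+\tfrac16G_a^\top\boldsymbol\xi,\tag{8}$$

where $\boldsymbol\xi$ is uniform on the unit sphere of $\mathbb R^s$. By (G1), $\|\mathbf x\|\le1$.

Given $T$, put $\mathbf y_b=\Pi_T\mathbf z_b$ and $\mathbf w_b^T=\frac13(\mathbf y_b,-\nu\|\mathbf y_b\|^2/2)$. These heads have norm at most $1$. For $a,b\in T$ and $\mathbf x\in\operatorname{supp}D_a$, we have $\langle\mathbf y_b,\mathbf x\rangle=\nu\langle\mathbf y_b,\mathbf y_a\rangle$. So for $a\ne b$, (G2) gives

$$\mathbf w_a^T(\mathbf x)-\mathbf w_b^T(\mathbf x)=\tfrac\nu6\|\mathbf y_a-\mathbf y_b\|^2\ge\gamma.$$

Hence (8) defines an $(N,\gamma)$-environment.

### C.6 Tasks Solved by One Table

For $\tau\in(0,1/2]$, put $\rho=e^{-4s\tau^2}/(6K)$. Say that $\mathbf w$ *solves* $t$ if $er_t(\mathbf w)<\rho$.

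**Lemma 4.** *Suppose $\mathbf w$ solves $t$, and let $\boldsymbol\theta_1,\dots,\boldsymbol\theta_K$ be its slopes. For $j\ne k$ and $\mathbf u=\boldsymbol\theta_j-\boldsymbol\theta_k$,*

$$\tau\big(\|G_{a_j}\mathbf u\|+\|G_{a_k}\mathbf u\|\big)<6\nu\langle\mathbf u,\mathbf z_{a_j}-\mathbf z_{a_k}\rangle\le24\nu\|\mathbf u\|.\tag{9}$$

*Moreover, every longest slope difference lies in $V_T(48\nu/\tau)$.*

*Proof.* Let $f=\mathbf w[j]-\mathbf w[k]$. On class $a_j$,

$$f(\mathbf x)=f(\nu\mathbf z_{a_j})+\tfrac16\langle G_{a_j}\mathbf u,\boldsymbol\xi\rangle.$$

If $f(\nu\mathbf z_{a_j})\le\frac\tau6\|G_{a_j}\mathbf u\|$, then (F3) gives $\mathbb P\{f(\mathbf x)\le0\}\ge K\rho$, which contradicts $er_t(\mathbf w)<\rho$. Hence $f(\nu\mathbf z_{a_j})>\frac\tau6\|G_{a_j}\mathbf u\|$. Likewise $-f(\nu\mathbf z_{a_k})>\frac\tau6\|G_{a_k}\mathbf u\|$. Adding these inequalities and using (G1) gives (9). In particular $\mathbf u\ne0$.

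Now let $\mathbf u$ be longest. For any other position $i$, apply (9) to both terms of $\mathbf u=(\boldsymbol\theta_j-\boldsymbol\theta_i)+(\boldsymbol\theta_i-\boldsymbol\theta_k)$. This gives $\|G_{a_i}\mathbf u\|\le(48\nu/\tau)\|\mathbf u\|$. ∎

Call $t$ *aligned* with a table $W$ if some difference of two slopes of $W_t$ lies in $V_T(\eta_0)$.

**Lemma 5.** *For every table, the fraction of aligned tasks is at most*

$$\min\big\{2K^{K+2}N^{-(K-1-2/L)},\ 1-2^{-K}\big\}.$$

*Proof.* Take any collection of aligned tasks with distinct underlying sets. For each task, join two table entries that witness its alignment. This gives a graph on $[K]\times[N]$. A repeated edge would contradict (G3). So would a cycle of length at most $L$, because the slope differences around it sum to zero.

A simple graph on $n$ vertices with no cycle of length at most $L$ has at most $2n^{1+2/L}$ edges. Otherwise, repeatedly deleting vertices of degree at most $2n^{2/L}$ leaves a nonempty graph with all degrees above $n^{2/L}+1$. From any remaining vertex there are then more than $n$ non-backtracking walks of length $L/2$. Their endpoints are distinct, which is impossible.

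Choose one aligned task for each $K$-set that has one. The number of such sets is at most $2(KN)^{1+2/L}$. Dividing by $\binom NK\ge(N/K)^K$ gives the first bound.

For the second, choose $2K$ distinct classes at random and assign two to each position. This produces $2^K$ uniformly distributed tasks with distinct underlying sets. If all were aligned, we would get $2^K\ge2K$ edges on $2K$ vertices, and hence a cycle of length at most $2K\le L$. So at least one of them is not aligned. ∎

Define the constants

$$\eta_1=\frac{\eta_0}{1000\sqrt{K+1}},\qquad\Gamma=\frac{288}{\beta^2\eta_1}.$$

From now on assume $\gamma\le1/(4\Gamma)$, which implies $\nu\le1/4$. With $\tau=\Gamma\gamma$ we have $48\nu/\tau=\eta_1\le\eta_0$. By Lemma 4, every task solved by $W_t$ is then aligned with $W$.

**Lemma 6.** *Let $\tau=\Gamma\gamma$, and consider a Gaussian class-wise scheme. If $t$ is not aligned with its table of means, then $P_t\{\mathbf w\text{ solves }t\}\le K^2e^{-s}$.*

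*Proof.* By Lemma 4, solving $t$ requires some slope difference to lie in $V_T(\eta_1)$. Fix a pair of positions. After division by $\sqrt2\sigma$, its slope difference is $\mathbf u=\boldsymbol\mu+\mathbf g$ with $\boldsymbol\mu\notin V_T(\eta_0)$. So some fixed $a\in T$ has $\|G_a\boldsymbol\mu\|\ge\eta_0\|\boldsymbol\mu\|$. This includes the case $\boldsymbol\mu=0$.

By (F1), $\|\mathbf g\|\le2\sqrt d$ except with probability $e^{-s}$. If this holds and $\mathbf u\in V_T(\eta_1)$, then

$$\eta_0\|\mathbf u\|\le\|G_a\boldsymbol\mu\|+\|\mathbf g\|\le\|G_a\mathbf u\|+4\|\mathbf g\|\le\eta_1\|\mathbf u\|+8\sqrt d.$$

Hence $\|\mathbf u\|\le16\sqrt d/\eta_0$ and $\|G_a\mathbf u\|\le0.016\sqrt s$. By (G1), the projection of $\mathbf u$ onto the $s$-dimensional row space of $G_a$ then has norm at most $0.16\sqrt s$. By (F2), this has probability at most $0.32^s\le e^{-s}$. Summing $2e^{-s}$ over the $\binom K2$ pairs proves the lemma. ∎

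### C.7 Proof of Theorem 3

Let $L$ be the least even integer with $L\ge\max\{2K,4/\delta\}$, and put $c=1/(1600L\Gamma^2)$. We take $c_0$ sufficiently small in terms of $K$ and $\delta$. This also makes $\Lambda$ as large as needed.

**Change of measure.** Let $U$ be a set of tasks of probability at least $\alpha$. Suppose that the event "$t\in U$ and $\mathbf w$ solves $t$" has probability at most $p\le1$ when $\mathbf w\sim P_t$. When $\mathbf w\sim Q_t$, Markov's inequality gives it probability at least $\alpha-\mathbb E_t\,er_t(Q_t)/\rho$. Applying (F4) to the two joint laws of $(t,\mathbf w)$ gives, for all posteriors,

$$\mathbb E_tKL(Q_t\|P_t)\ge\Big(\alpha-\frac{\mathbb E_t\,er_t(Q_t)}\rho\Big)\log\frac1p-\log2.\tag{10}$$

In both parts below we will have $\rho\ge\sqrt\epsilon/(6K)$. For small $c_0$, this gives

$$\epsilon/\rho\le\delta\,2^{-K-1}\le\delta/(2K).\tag{11}$$

**Part (a).** Take $\tau=\Gamma\gamma$, and let $s$ be the largest multiple of $2L$ not exceeding $\Lambda/(8\Gamma^2)$. For large $\Lambda$,

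$$s\ge\Lambda/(16\Gamma^2)\ge100L\log N,$$

so environment (8) exists. Also $4s\tau^2\le\frac12\log(1/\epsilon)$, so (11) holds.

*Global priors.* A longest slope difference of a fixed classifier does not depend on the task. By Lemma 4 and (G3), all the tasks it solves have the same underlying set. Thus (10) applies with $\alpha=1$ and $p=(K/N)^K$. Together with (11), it gives the first bound.

*Class-wise priors.* Apply Lemma 5 to each realization of the table. We may take $\alpha=1$ and $p=2K^{K+2}N^{-(K-1-\delta/2)}$. If $p>1$, the claimed bound is negative and there is nothing to prove. Otherwise (10) and (11) give divergence at least

$$\Big(1-\frac\delta{2K}\Big)\Big(K-1-\frac\delta2\Big)\log N-\log(4K^{K+2})\ge(K-1-\delta)\log N-3K\log K.$$

*Gaussian class-wise priors.* Let $U$ be the set of tasks not aligned with the table of means. Lemmas 5 and 6 allow $\alpha=2^{-K}$ and $p=K^2e^{-s}$. The divergence is at least $2^{-K-1}(s-2\log K)-\log2$, which is at least $c_0\Lambda$ for small $c_0$.

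**Part (b).** Let $s$ be the least multiple of $2L$ with $s\ge100L\log N$, so that $s\le102L\log N$. Take $\tau^2=\log(1/\epsilon)/(8s)$. The hypothesis $\log N\ge c\Lambda$ gives $\tau^2\le2\Gamma^2\gamma^2\le1/4$. Also $\rho=\sqrt\epsilon/(6K)$, so (11) holds.

Fix a classifier that solves some task, and let $\mathbf u$ be the unit vector along $\boldsymbol\theta_1-\boldsymbol\theta_2$. At most $K$ classes satisfy $\|G_a\mathbf u\|\le\eta_0$, since otherwise $\mathbf u$ would lie in two of the cones in (G3). Suppose the classifier solves $t$ and $a_1$ is not one of these classes. By (9), at least one of $\sqrt d\langle\mathbf u,\mathbf z_{a_1}\rangle$ and $\sqrt d\langle-\mathbf u,\mathbf z_{a_2}\rangle$ exceeds

$$y=\frac{\sqrt d\,\tau\eta_0}{12\nu}\ge\frac{\eta_0\beta^2}{144}\sqrt\Lambda.$$

By (G4), the fraction of tasks that the classifier solves is at most

$$p=\frac{K+2d}N+110e^{-y^2/8}.$$

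Here $d\le102L(K+1)\log N$ and $N\ge e^{c\Lambda}$. So for large $\Lambda$ we have $p\le e^{-c'\Lambda}$, where $c'>0$ depends only on $K$ and $\delta$. Inequality (10) with $\alpha=1$ gives divergence at least $c'\Lambda/2-\log2\ge c_0\Lambda$.

**Additional randomness.** In every case, $\alpha$, $p$ and $\rho$ are the same for all schemes in the family, and (10) is affine in the error. We may therefore apply it conditionally on a variable independent of $t$ and then average. This proves the last assertion. ∎

### C.8 Proof of Corollary 1

For the upper bound, put $\epsilon=166KN^{-\gamma^2/18}$. If $\epsilon\ge1$, there is nothing to prove. Otherwise Appendix C.4 gives a random table with expected error at most $\epsilon$, and some realization does at least as well.

For the lower bound, take $L=2K$, $\tau=\Gamma\gamma$, and the least admissible $s$, which satisfies $s\le102L\log N$. By Lemmas 4 and 5, every table fails to solve at least a $2^{-K}$ fraction of the tasks in environment (8). Its error is therefore at least

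$$2^{-K}\rho\ge\frac{2^{-K}}{6K}\,N^{-408L\Gamma^2\gamma^2}.\qquad∎$$

## D PSEUDO CODE

**Algorithm 1** Residual-based prior prediction

**Input:** $M$ independent training tasks, class samples $S_{a_1},\dots,S_{a_K}$ of a new task, and $\sigma>0$.

**Output:** A prior $P_t$ for the new task.

1. Form $C$ by taking one random unlabeled point from each training task.
2. For each $k$ separately, solve (6) with $S_{a_k}$.
3. For each $k$, set $\mathbf p=\sum_{\mathbf x}\alpha_{\mathbf x}\mathbf x$ and $\mathbf q=\sum_{\mathbf u}\lambda_{\mathbf u}\mathbf u$, and let $\mathbf w^P[k]=\big(\mathbf p-\mathbf q,\ (\|\mathbf q\|^2-\|\mathbf p\|^2)/2\big)$.
4. Return $P_t=\mathcal N(\mathbf w^P,\sigma^2I)$.
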